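# Exact Adaptive Rounding without Kronecker Structure and in Square-Root Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

GPTQ-2D and FastKron reproduce the output of vectorized GPTQ on an $n\times n$ layer with cubic work and $2n-1$ sequential stages, provided that the Hessian is a single Kronecker product. We remove this requirement and, where it holds, lower the number of stages. Our bounds assume a random rounding order, with either stochastic rounding of arbitrary weights or nearest rounding of weights that are uniform within one grid step. For every well-conditioned Hessian on $N$ weights, our matrix-free algorithm returns GPTQ's exact output with high probability from $\tilde O(N^{2/3})$ Hessian-vector products in $\tilde O(\sqrt N)$ stages. We prove that $\Omega(N^{2/3})$ products are necessary. Well-conditioned sums of Kronecker products can thus be rounded with subquartic work. For a single Kronecker product, a second algorithm keeps the cubic work and needs only $\tilde O(\sqrt n)$ stages, with polylogarithmic dependence on the condition number.

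## 1 Introduction

Adaptive rounding replaces the weights $x\in\mathbb R^N$ of a layer by an integer vector $z$, while trying to keep
$$(z-x)^\top\mathcal H\,(z-x)$$
small for a positive definite Hessian $\mathcal H$. GPTQ (Frantar et al., 2023) does so in one sweep, in which each rounding error shifts the later weights. An $n\times n$ layer has $N=n^2$ weights. The sweep then takes $n^2$ stages and quartic work, after the factorization of an $n^2\times n^2$ matrix.

Chen, Hoefler and Alistarh (2026) show that the same output is much cheaper when $\mathcal H=H\otimes G$. Their GPTQ-2D needs $O(n^3)$ work and $2n-1$ stages. Both savings come from the fact that the LDL factor of a Kronecker product is again a Kronecker product. This already fails for a sum of two such products.

We obtain savings from a different source. In a random order, weights at nearby positions interact only weakly, whatever the Hessian. A weak interaction changes a rounded value only if that weight lies near a rounding boundary. This leads to three results, stated here for stochastic rounding and condition number at most $\kappa$.

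- **Arbitrary Hessians.** GPTQ-MF computes the exact output from $\tilde O(\kappa^{7/6}N^{2/3})$ Hessian-vector products in $\tilde O(\kappa\sqrt N)$ stages (Theorem 1). It never forms $\mathcal H$, which would take $N$ products.
- **Optimality.** Every algorithm that fails with probability at most $1/N$ needs $\Omega(N^{2/3})$ products, even for $\kappa\le1.1$. We prove this for nearest rounding of uniform weights, which Theorem 1 also covers (Theorem 2).
- **Kronecker Hessians.** GPTQ-Tile has the output and the work bound of GPTQ-2D on every input. In a random order it takes $\tilde O(\sqrt n)$ expected stages (Theorem 3).

## 2 Related Work

**Kronecker-factored rounding.** QuIP (Chee et al., 2023) writes GPTQ as a triangular fixed-point equation and analyzes it with nearest and stochastic rounding. YAQA (Tseng et al., 2026) iterates this equation under a Kronecker Hessian, with $2n-1$ stages and quartic work. GPTQ-2D (Chen et al., 2026) and the independent FastKron (Birnick and Saab, 2026a) reduce the work to cubic with a linear number of stages. They are the closest earlier results. GPTQ-Tile uses the buffers of GPTQ-2D between tiles and YAQA's iteration inside them.

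**General Hessians.** Birnick and Saab (2026b) quantify the distortion caused by replacing a Hessian with a Kronecker product. Richer models still admit fast products with vectors. Examples are eigenvalue-corrected factorizations (George et al., 2018) and the network's own Hessian (Pearlmutter, 1994). We know of no earlier method that obtains GPTQ's output for a general Hessian from $o(N)$ products. Our lower bound uses the hidden Gaussian matrix method of Simchowitz et al. (2018).

**Parallel sampling.** Anari et al. (2024) parallelize autoregressive sampling of $n$ variables in $\tilde O(n^{2/3})$ rounds. They use a random order, shared randomness, and a telescoping form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our Lemma 4 adapts their telescoping argument to LDL factors. Anari et al. (2025) reach $\tilde O(\sqrt n)$ rounds by rejection sampling, which preserves a distribution rather than a given trajectory. Our contraction arguments follow the idea that Liu and Yin (2022) use for single-site dynamics. Ducas and Nguyen (2012) refine a lattice sampler's values only near a decision boundary, to save precision. We do so to save linear solves.

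## 3 Preliminaries

We fix the reference sweep (Section 3.1), express its intermediate values through linear systems (Section 3.2), and state our probabilistic assumptions (Section 3.3).

### 3.1 Vectorized Adaptive Rounding

Let $\mathcal H^{-1}=F\Lambda F^\top$, with $F$ unit lower triangular and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Given quantizers $Q_k:\mathbb R\to\mathbb Z$, the sweep computes, for $k=1,\dots,N$,
$$y_k=x_k+\sum_{j<k}F_{k,j}e_j,\qquad z^\star_k=Q_k(y_k),\qquad e_k=z^\star_k-y_k.\tag{1}$$
Thus $z^\star-x=Fe$. With nearest rounding, this is Algorithm 1 of Chen et al. (2026), and it is the nearest plane algorithm of Babai (1986). Our goal is to return $z^\star$ itself.

We assume that an upper bound $\kappa$ on the condition number of $\mathcal H$ is known. Each $\lambda_k$ lies between the extreme eigenvalues of $\mathcal H^{-1}$. So the singular values of $F$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

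Work counts exact arithmetic operations and quantizer calls. A stage is one parallel round of quantizer calls, together with the linear algebra that prepares it. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for entrywise absolute values or the size of a set.

### 3.2 Forecasts

For $0\le t<N$, let $\Sigma_t$ be the inverse of the trailing block $\mathcal H_{t+1:N,\,t+1:N}$, padded with zeros to size $N\times N$. Since $\mathcal H=F^{-\top}\Lambda^{-1}F^{-1}$, we have $\Sigma_t=\sum_{j>t}\lambda_jF_{:,j}F_{:,j}^\top$. For any $z\in\mathbb R^N$, it follows that
$$v_t(z):=(I-\Sigma_t\mathcal H)(z-x)=\sum_{j\le t}F_{:,j}\,\big(F^{-1}(z-x)\big)_j.\tag{2}$$
This vector depends only on the first $t$ entries of $z-x$, and it agrees with them. For $k>t$, we call
$$y_{k|t}(z)=x_k+v_t(z)_k$$
the *forecast* of coordinate $k$ at time $t$. On the reference trajectory,
$$y_{k|k-1}(z^\star)=y_k,\qquad y_k-y_{k|t}(z^\star)=\sum_{t<j<k}F_{k,j}e_j.\tag{3}$$

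A *solve* is a multiplication by some $\Sigma_t$. By Eq. (2), one solve and one product with $\mathcal H$ give all forecasts at time $t$.

### 3.3 Quantizers and Orders

An input is *$\phi$-smooth*, for a known $\phi\ge1$, if the pairs $(x_k,Q_k)$ are independent, each $Q_k$ is nondecreasing with $|Q_k(y)-y|\le1$, and
$$\mathbb E\,|Q_k(x_k+a)-Q_k(x_k+a')|\le\phi\,|a-a'|\qquad\text{for all }a,a'\in\mathbb R.\tag{4}$$
It is *unbiased* if also $\mathbb E[Q_k(x_k+a)-x_k-a]=0$ for all $a$. Monotonicity then gives Eq. (4) with $\phi=1$, and we use that value. There are two main examples.

- Stochastic rounding is $Q_k(y)=\lfloor y+\theta_k\rfloor$, with independent $\theta_k$ uniform in $[0,1)$. It is unbiased for every fixed $x$. The $\theta_k$ are drawn once and shared with the reference sweep.
- Nearest rounding is $\phi$-smooth if the $x_k$ are independent and uniform on arbitrary intervals of length $1/\phi$, because their densities modulo one are at most $\phi$. It is unbiased for $\phi=1$. This is a smoothed model in the sense of Spielman and Teng (2004).

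A *random order* relabels the coordinates by a uniform permutation, independent of the pairs. All symbols, including $z^\star$, then refer to the relabeled problem.

We call an offset $a$ *causal* for coordinate $k$ if it is determined by the pairs $(x_j,Q_j)$ with $j<k$ and by randomness independent of all pairs. By conditioning, Eq. (4) holds for causal offsets with $\mathbb E|a-a'|$ on the right.

The notation $\tilde O$ hides powers of $\log(N\kappa\phi/\delta)$, where $\delta$ is the failure probability, if there is one.

## 4 Theoretical Results

Sections 4.1 and 4.2 develop the matrix-free algorithm, and Section 4.3 shows that it is optimal. Sections 4.4 and 4.5 treat Kronecker Hessians. Section 4.6 compares the costs.

### 4.1 Coupling within an Interval

In this section and the next, $\mathcal H$ is scaled so that $\kappa^{-1}I\preceq\mathcal H\preceq I$. For an interval $J=\{t_0+1,\dots,t_1\}$ and $k\in J$, define the *coupling*
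$$c_k(J)=\Big(\sum_{j\in J\setminus\{k\}}(\Sigma_{t_0})_{k,j}^2\Big)^{1/2}.$$
It bounds the feedback that $k$ receives from within $J$.

**Lemma 1.** *Let $t_0\le t<k\le t_1$ and $A=\{t_0+1,\dots,t\}$. For any $z$, put $\bar y_j=y_{j|t_0}(z)$. Then*
$$y_{k|t}(z)=\bar y_k+F_{k,A}F_{A,A}^{-1}(z_A-\bar y_A).$$
*Both $F_{k,A}$ and $F_{k,A}F_{A,A}^{-1}$ have norm at most $c_k(J)$.*

*Proof.* Put $e'=F^{-1}(z-x)$. Eq. (2) gives $y_{k|t}(z)-\bar y_k=F_{k,A}e'_A$ and $z_A-\bar y_A=F_{A,A}e'_A$. This proves the identity.

Let $S=\Sigma_{t_0}$. Then $S_{A,A}=F_{A,A}\Lambda_{A,A}F_{A,A}^\top\succeq I$ and $S_{k,A}=F_{k,A}\Lambda_{A,A}F_{A,A}^\top$. So $F_{k,A}F_{A,A}^{-1}=S_{k,A}S_{A,A}^{-1}$ has norm at most $c_k(J)$. Since $\Lambda\succeq I$,
$$\|F_{k,A}\|^2\le F_{k,A}\Lambda_{A,A}F_{k,A}^\top=S_{k,A}S_{A,A}^{-1}S_{A,k}\le c_k(J)^2.\qquad\blacksquare$$

We use dyadic intervals counted from the right. For a power of two $\ell<2N$ and $1\le i\le\lceil N/\ell\rceil$, let
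$$J_{\ell,i}=\{N-i\ell+1,\dots,N-(i-1)\ell\}\cap\{1,\dots,N\}.$$

**Lemma 2.** *In a random order, $\mathbb E\,c_k(J_{\ell,i})^2\le\kappa^2/i$ for every $k\in J_{\ell,i}$.*

*Proof.* Let $J=J_{\ell,i}$ start at $t_0+1$. Condition on the coordinates at positions $1,\dots,t_0$ and $k$. Row $k$ of $\Sigma_{t_0}$ has squared norm at most $\kappa^2$, and its $N-t_0-1$ off-diagonal entries in the trailing block are in uniform order. Each falls in $J$ with probability at most $|J|/(N-t_0)$. Finally, $N-t_0=(i-1)\ell+|J|\ge i|J|$. $\blacksquare$

Couplings can be estimated with few solves. We use the difference of two copies of the diagonal estimator of Bekas et al. (2007).

**Lemma 3.** *With $O(\log(N/\delta))$ solves per interval, each with error at most $\epsilon/4$, one obtains estimates such that, with probability at least $1-\delta/4$,*
$$c_k(J)\le\hat c_k(J)\le2c_k(J)+\epsilon\qquad\text{for all dyadic }J\text{ and }k\in J.\tag{5}$$

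*Proof.* Let $S=\Sigma_{t_0}$, and let $g,g'$ be independent uniform sign vectors supported on $J$. For $k\in J$,
$$g_k(Sg)_k-g'_k(Sg')_k=\sum_{j\in J\setminus\{k\}}S_{k,j}\,(g_kg_j-g'_kg'_j).$$
This is a weighted sum of independent uniform signs, with variance $2c_k(J)^2$. The mean square of $r$ independent copies of such a sum lies between $1/2$ and $3/2$ times the variance, except with probability $2\exp(-\Omega(r))$ (Achlioptas, 2003). The root mean square then lies in $[c_k(J),2c_k(J)]$.

Inexact solves change the root mean square by at most $\epsilon/2$, so we add $\epsilon/2$ to the computed value. A union bound over the $O(N\log N)$ pairs $(k,J)$ finishes the proof. $\blacksquare$

### 4.2 GPTQ-MF Algorithm

We may assume that $\delta\le1/N$. Set $R=\lceil\log_2(12N/\delta)\rceil$ and $\epsilon=\delta/(32\phi NR)$. Two more parameters depend on the input model.

- For unbiased inputs, $b\ge1$ is the smallest power of two that is at least $(N/\kappa^2)^{1/3}$, and $\tau=\sqrt{2\log(8N/\delta)}$.
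- Otherwise, $b\ge1$ is the smallest power of two that is at least $(N/(\phi\kappa)^2)^{1/4}$, and $\tau=\sqrt b$.

The algorithm uses two partitions of the coordinates. *Windows* are rounded one after another. To find them, we start from $\{1,\dots,N\}$ and recursively split a dyadic interval $J$ into its dyadic halves whenever
$$|J|>1\qquad\text{and}\qquad\sum_{k\in J}\hat c_k(J)^2>(4\phi)^{-2}.$$
*Cells* are the intervals $J_{b,i}$. Coordinates in the same window and cell share one solve. For $k$ in window $W$ and cell $J$, define
$$t(k)=\min(W\cap J)-1,\qquad\rho_k=\tau\,\hat c_k(J).$$
Estimates are computed only for the cells and for the intervals visited by the splitting.

---

**Algorithm 1: GPTQ-MF**

**Input:** weights $x$, quantizers $Q_k$, products with $\mathcal H$. **Output:** $z\in\mathbb Z^N$.

Compute the windows and the radii $\rho_k$. Then process each window $W=\{t_0+1,\dots,t_1\}$, from left to right, as follows.

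1. Set $z_k\gets Q_k(y_{k|t_0}(z))$ for all $k\in W$. *(one solve)*
2. Repeat $R$ times, for all $k\in W$ in parallel:
   - (a) Set $p_k\gets y_{k|t(k)}(z)$. *(one solve per cell that meets $W$)*
   - (b) If $Q_k(p_k-\rho_k)=Q_k(p_k+\rho_k)$, let $z'_k$ be this value.
   - (c) Otherwise set $z'_k\gets Q_k\big(\operatorname{median}(p_k-\rho_k,\ y_{k|k-1}(z),\ p_k+\rho_k)\big)$. *(one solve)*
   - (d) Once all $z'_k$ are known, set $z_k\gets z'_k$.

---

Each solve runs conjugate gradients on a trailing block of $\mathcal H$. By the standard convergence bound, $O(\sqrt\kappa\log(\kappa N/\epsilon))$ products give error at most $\epsilon/4$ for every right-hand side of norm at most $3\sqrt{\kappa N}$. In Eq. (2), we zero the entries of $z-x$ after position $t$. A stage of GPTQ-MF contains one batch of independent solves.

**Theorem 1.** *Let $\kappa^{-1}I\preceq\mathcal H\preceq I$ be arbitrary, let the order be random, and let the input be $\phi$-smooth. Algorithm 1 returns $z^\star$ with probability at least $1-\delta$. It takes $\tilde O(\phi\kappa\sqrt N)$ stages in expectation. Its expected number of Hessian-vector products is*
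$$\tilde O\big(\kappa^{7/6}N^{2/3}\big)\ \text{ for unbiased inputs},\qquad\tilde O\big(\phi^{1/2}\kappa N^{3/4}\big)\ \text{ in general}.$$
*It does $O(N)$ further work per product and, if run sequentially, stores $O(N)$ numbers.*

*Proof.* In Steps 1 to 3, we fix the order and estimates that satisfy Eq. (5). They are independent of the pairs $(x_k,Q_k)$. Every window then satisfies
$$\sum_{k\in W}c_k(W)^2\le(4\phi)^{-2}.\tag{6}$$
We first suppose that the forecasts are exact. Let $\Phi_k(z)$ be the expression in line 2(c). By monotonicity, line 2(b) also returns $\Phi_k(z)$. So line 2 iterates $z_W\gets\Phi_W(z)$.

*Step 1: $z^\star$ is the fixed point.* Since $\Phi_k$ reads only $z_{1:k-1}$, the map $\Phi$ has a unique fixed point. By Eq. (3), it is $z^\star$ whenever
$$\Big|\sum_{t(k)<j<k}F_{k,j}e_j\Big|\le\rho_k\qquad\text{for all }k.\tag{7}$$
This sum has fewer than $b$ terms, and $|e_j|\le1$. By Lemma 1, its coefficients have norm at most $c_k(J)$, where $J$ is the cell of $k$. For $\tau=\sqrt b$, Eq. (7) follows from the Cauchy–Schwarz inequality. For unbiased inputs, the $e_j$ are martingale differences. By Azuma's inequality, Eq. (7) then fails with probability at most $2N\exp(-\tau^2/2)=\delta/4$.

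*Step 2: each window converges.* Consider a window $W$, with the earlier entries of $z$ as the algorithm left them. Let $z^\circ$ be the unique fixed point of $\Phi_W$, let $z^{(0)},\dots,z^{(R)}$ be the iterates on $W$, and put $\bar y_k=y_{k|t_0}(z)$ for $k\in W$.

The median lies between the two forecasts $p_k$ and $y_{k|k-1}(z)$. So Lemma 1 and Eq. (6) give
$$\|\Phi_W(z)-\bar y\|\le\sqrt{|W|}+\tfrac14\|z_W-\bar y\|.$$
Also $\|z^{(0)}-\bar y\|\le\sqrt{|W|}$. Hence $z^\circ$ and all iterates lie within $2\sqrt{|W|}$ of $\bar y$.

Let $u^{(s)}_k=\mathbb E|z^{(s)}_k-z^\circ_k|$, so that $\|u^{(0)}\|\le3\sqrt{|W|}$. By induction on $k$, every argument of $Q_k$ is $x_k$ plus a causal offset. When $z_W$ changes, the median moves by at most the sum of the changes in the two forecasts. Let $\beta$ and $\beta'$ be their coefficient vectors from Lemma 1. Eq. (4) gives
$$u^{(s+1)}_k\le\phi\sum_j(|\beta_j|+|\beta'_j|)\,u^{(s)}_j\le2\phi\,c_k(W)\,\|u^{(s)}\|.$$
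By Eq. (6), $\|u^{(s+1)}\|\le\frac12\|u^{(s)}\|$. Distinct integers differ by at least one, so
$$\Pr[z^{(R)}\ne z^\circ]\le\sum_{k\in W}u^{(R)}_k\le3|W|\,2^{-R}.$$
These probabilities sum to at most $\delta/4$ over all windows. If every window converges, the output is the fixed point of $\Phi$.

*Step 3: inexact solves change nothing.* The run with exact forecasts evaluates, or could evaluate, quantizers at $N(3R+1)\le4NR$ points. Each has a causal offset. By Eq. (4) and monotonicity, every quantizer is constant within distance $\epsilon$ of each of its points, except with probability $8NR\phi\epsilon=\delta/4$.

If Steps 1 and 2 succeed, each window starts from a correct prefix, and $\|v_{t_0}(z^\star)\|\le\|F\|\sqrt N\le\sqrt{\kappa N}$. The bound on the iterates then shows that every right-hand side has norm at most $3\sqrt{\kappa N}$. By induction over the stages, conjugate gradients lead to the same decisions as exact solves. Together with Lemma 3, the total failure probability is at most $\delta$.

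*Step 4: cost.* The algorithm never uses more than $\tilde O(N)$ solves or stages. This proves the bounds if $\phi\kappa>\sqrt N$, so assume otherwise. It also shows that the failure events add only $\tilde O(1)$ expected solves and stages. We may therefore count the run with exact forecasts under Eq. (5).

Since $2N\epsilon^2\le1/(32\phi^2)$, a split interval has $\sum_kc_k(J)^2>1/(256\phi^2)$. By Lemma 2 and Markov's inequality, this holds for $J_{\ell,i}$ with probability at most $256\phi^2\kappa^2\ell/i$. Summing over $i$ and over the powers of two $\ell$, the expected number of windows and visited intervals is at most
$$1+\sum_\ell O\big(\min(N/\ell,\ \phi^2\kappa^2\ell\log N)\big)=\tilde O(\phi\kappa\sqrt N).$$
Each window takes $O(R)$ stages, and the estimates take $O(\log N)$ batches of solves. This proves the stage bound.

The estimates and lines 1 and 2(a) take $\tilde O(\phi\kappa\sqrt N+N/b)$ expected solves. In each repetition, coordinate $k$ reaches line 2(c) with conditional probability at most $2\phi\rho_k$, by Eq. (4). Lemma 2 gives
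$$\sum_{i}\sum_{k\in J_{b,i}}\mathbb E\,c_k(J_{b,i})\le\sum_{i\le\lceil N/b\rceil}\frac{b\kappa}{\sqrt i}=O(\kappa\sqrt{bN}).$$
So the expected number of solves is
$$\tilde O\big(\phi\kappa\sqrt N+N/b+\phi\tau\kappa\sqrt{bN}\big).$$
Our choices of $b$ and $\tau$ make this $\tilde O((\kappa N)^{2/3})$ for unbiased inputs and $\tilde O(\sqrt{\phi\kappa}\,N^{3/4})$ in general. Each solve takes $\tilde O(\sqrt\kappa)$ products, with $O(N)$ work per product and $O(N)$ storage. $\blacksquare$

Let $\omega>2$ be any number such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ work.

**Corollary 1.** *Let $\mathcal H=\sum_{i=1}^KH_i\otimes G_i$ with $n\times n$ factors, and let the input be unbiased. Under the assumptions of Theorem 1, GPTQ-MF takes $\tilde O(K\kappa^{7/6}n^{\omega+4/3})$ work and $\tilde O(\kappa n)$ stages in expectation.*

*Proof.* Here $N=n^2$, and each Hessian-vector product consists of $2K$ matrix multiplications. $\blacksquare$

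One may take $\omega=2.372$ (Alman et al., 2025), which gives $O(n^{3.71})$ work for bounded $K$ and $\kappa$. The bound $9/4$ in a recent preprint (OpenAI, 2026) lowers this to $O(n^{3.59})$. For biased inputs with bounded $\phi$, the work is $\tilde O(n^{\omega+3/2})$, which is also subquartic. The same bounds hold if an arbitrary diagonal matrix is added to $\mathcal H$, and for eigenvalue-corrected Kronecker Hessians, whose products take four matrix multiplications.

### 4.3 Lower Bound

The exponent $2/3$ cannot be improved, even with unlimited computation between products.

**Theorem 2.** *Consider nearest rounding in a random order, with $x$ uniform in $[0,1)^N$. Let a randomized algorithm access $\mathcal H$ only through adaptively chosen products. Suppose that it returns $z^\star$ with probability at least $1-1/N$ for every $\mathcal H$ with $\|\mathcal H-I\|\le1/21$. Then for some such $\mathcal H$ it uses $\Omega(N^{2/3})$ products in expectation.*

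Appendix A contains the proof. These inputs are unbiased and have $\kappa\le1.1$. So Theorem 1 with $\delta=1/N$ matches the bound up to logarithmic factors.

### 4.4 Weak Intervals

When the LDL factors are available, the dependence on $\kappa$ becomes polylogarithmic. Let $G\in\mathbb R^{n\times n}$ be positive definite with condition number at most $\kappa$. In this section, write $G^{-1}=L\Lambda L^\top$ and $\tilde L=\Lambda^{-1/2}L\Lambda^{1/2}$. For $0<\eta\le1$, call an interval $J$ *weak* if $\|\tilde L_{J,J}-I\|_{\mathrm F}\le\eta$. Set
$$\gamma=\log(1+\eta^2),\qquad\mu=1+\frac{\log\kappa}{\gamma},\qquad w=\big\lceil\sqrt{n/\mu}\,\big\rceil.$$
Cut $\{1,\dots,n\}$ into runs of length $w$, of which the last may be shorter. Then cut each run greedily, from the left, into maximal weak intervals.

**Lemma 4.** *In a random order, the expected number of intervals is at most $1+2\sqrt{n\mu}$.*

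*Proof.* For $t<k$, let $\sigma_{k,t}=\sum_{t<j\le k}\lambda_jL_{k,j}^2$. As in Section 3.2, this is the diagonal entry at position $k$ of $(G_{t+1:n,\,t+1:n})^{-1}$. By symmetry, $h_t=\mathbb E\log\sigma_{k,t}$ does not depend on $k>t$. The sequence $h_t$ is nonincreasing. Every $\sigma_{k,t}$ lies between the extreme eigenvalues of $G^{-1}$, so $h_0-h_{n-1}\le\log\kappa$.

For $J=\{t_0+1,\dots,t_1\}$, define
$$\Gamma(J)=\sum_{k\in J}\log\frac{\sigma_{k,t_0}}{\sigma_{k,k-1}}=\sum_{k\in J}\log\Big(1+\sum_{t_0<j<k}\tilde L_{k,j}^2\Big)\ge\log\big(1+\|\tilde L_{J,J}-I\|_{\mathrm F}^2\big).$$
The first term of the sum is zero, so $\mathbb E\,\Gamma(J)\le(|J|-1)(h_{t_0}-h_{t_1-1})$. Over all runs, these bounds add up to at most $(w-1)\log\kappa$.

Now fix a run $J$, and extend each of its greedy intervals except the last by one index. An extended interval is not weak, so its $\Gamma$ exceeds $\gamma$. The extended intervals are disjoint once their first indices are removed, and those indices contribute zero. Every other term is at most the corresponding term of $\Gamma(J)$. So $J$ contains at most $1+\Gamma(J)/\gamma$ intervals. The expected total is at most $\lceil n/w\rceil+(w-1)\mu\le1+2\sqrt{n\mu}$. $\blacksquare$

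### 4.5 GPTQ-Tile Algorithm

Let $\mathcal H=G^{(D)}\otimes\cdots\otimes G^{(1)}$ for a fixed $D\ge1$, with positive definite $G^{(d)}\in\mathbb R^{n_d\times n_d}$. Put $n=\max_dn_d$. We identify vectors with $n_1\times\cdots\times n_D$ tensors and write $\times_d$ for multiplication along mode $d$. The LDL factors of the inverses satisfy $F=L^{(D)}\otimes\cdots\otimes L^{(1)}$, and $\Lambda$ factors in the same way.

Partition each mode as in Section 4.4, with $\eta=1/(4D\phi)$. A *tile* is a product $T=J_1\times\cdots\times J_D$ of these intervals. Its *level* is the sum of the ranks of $J_1,\dots,J_D$ in their partitions. Let $T[d\mapsto J]$ denote $T$ with $J_d$ replaced by $J$.

Following Chen et al. (2026), we keep buffers $C^{(0)}=e$ and $C^{(d)}=C^{(d-1)}\times_dL^{(d)}$, so that $C^{(D)}=Fe$. On one tile, they satisfy
$$C^{(d)}_T=\sum_{J\le J_d}C^{(d-1)}_{T[d\mapsto J]}\times_dL^{(d)}_{J_d,J},\qquad d=1,\dots,D,\tag{8}$$
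where $J$ runs over $J_d$ and the earlier intervals of mode $d$.

---

**Algorithm 2: GPTQ-Tile**

**Input:** weights $x$, quantizers $Q_k$, factors $L^{(d)}$, tiles. **Output:** $z\in\mathbb Z^N$.

Visit the levels in increasing order. Process all tiles $T$ of a level in parallel, as follows.

1. Set $C^{(0)}_T\gets0$ and evaluate Eq. (8). Set $\bar y\gets x_T+C^{(D)}_T$ and $z_T\gets\bar y$.
2. Repeat $z_T\gets Q_T\big(\bar y+(I-F_{T,T}^{-1})(z_T-\bar y)\big)$ until $z_T$ is unchanged. Here $Q_T$ acts entrywise.
3. Set $C^{(0)}_T\gets F_{T,T}^{-1}(z_T-\bar y)$. Evaluate Eq. (8) again and store the results.

---

Each stage applies $O(D)$ mode products in sequence, so it has arithmetic depth $O(\log N)$. The factors, the partitions and the inverses of the diagonal blocks take $O(n^3)$ setup work. As for GPTQ-2D, setup is not counted in the stages.

**Theorem 3.** *For every input and every order of each mode, Algorithm 2 returns $z^\star$ with $O(Nn)$ work. If each mode is in a random order and the input is $\phi$-smooth, the expected number of stages is*
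$$O\big(\phi\sqrt{n\log(2\kappa)}\,\log(2N\kappa)\big).$$

*Proof.* *Exactness.* We use induction on the level. By triangularity, the buffers on a tile depend only on the errors in tiles that are no later in any mode. So the stored values that Eq. (8) reads from other tiles are final and do not involve $e_T$. By linearity, line 1 computes $\bar y=x_T+(Fe)_T-F_{T,T}e_T$. With $\Theta=I-F_{T,T}^{-1}$, this gives
$$z^\star_T-\bar y=F_{T,T}e_T,\qquad y_T=z^\star_T-e_T=\bar y+\Theta(z^\star_T-\bar y).\tag{9}$$
Thus $z^\star_T$ is a fixed point of line 2.

An entry $\Theta_{k,j}$ is nonzero only if the multi-index of $j$ has a smaller sum than that of $k$. From any start, $s$ iterations therefore make the first $s$ anti-diagonals of the tile correct. So the fixed point is unique, line 2 reaches it, and line 3 stores the correct buffers.

*Work.* Eq. (8) costs $O(n)$ per entry. Each side of a tile has length at most $\lceil\sqrt n\rceil$. So line 2 makes $O(\sqrt n)$ iterations. Each costs $O(\sqrt n)$ per entry, because $F_{T,T}^{-1}$ is a Kronecker product. The total is $O(Nn)$.

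*Stages.* Fix the order and a tile. Let $\Lambda_T=\Lambda_{T,T}$ and
$$\tilde F=\Lambda_T^{-1/2}F_{T,T}\Lambda_T^{1/2}=\tilde L^{(D)}_{J_D,J_D}\otimes\cdots\otimes\tilde L^{(1)}_{J_1,J_1}.$$
Each factor is within $\eta$ of $I$ in Frobenius norm. By the Neumann series, its inverse is within $\eta/(1-\eta)$ of $I$. Taking absolute values preserves the Frobenius norm. Expanding the Kronecker products therefore gives
$$\big\||\tilde F|\big\|\le(1+\eta)^D\le2,\qquad\big\||I-\tilde F^{-1}|\big\|\le(1-\eta)^{-D}-1\le\frac1{3\phi}.\tag{10}$$

Let $z^{(s)}$ be the iterates of line 2, and put $u^{(s)}=\mathbb E|z^{(s)}-z^\star_T|$. Eq. (9) and $|e_k|\le1$ give $u^{(0)}\le|F_{T,T}|\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Since $F$ is lower triangular and $\Theta$ is strictly lower triangular, all quantizer offsets are causal. Eqs. (4) and (9) then give $u^{(s+1)}\le\phi|\Theta|u^{(s)}$ entrywise.

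We have $\Lambda_T^{-1/2}|\Theta|\Lambda_T^{1/2}=|I-\tilde F^{-1}|$. So Eq. (10) yields
$$\|\Lambda_T^{-1/2}u^{(s)}\|\le2\cdot3^{-s}\,\|\Lambda_T^{-1/2}\mathbf 1\|.$$
The $\lambda_k$ differ by a factor of at most $\kappa$. Hence, for $s\ge1$,
$$\Pr[z^{(s)}\ne z^\star_T]\le\sum_{k\in T}u^{(s)}_k\le2|T|\sqrt\kappa\,3^{-s}.$$
By a union bound over the tiles, the largest iteration count has expectation $O(\log(2N\kappa))$ for every fixed order.

The number of levels depends only on the order and is at most the total number of intervals. Since $\gamma\ge\eta^2/2$, Lemma 4 bounds its expectation by $O(\phi\sqrt{n\log(2\kappa)})$. The product of the two bounds proves the claim. $\blacksquare$

The case $D=2$ is two-sided rounding, and $D=1$ covers any explicit Hessian. Running Algorithm 2 beside the sweep of Chen et al. (2026), and stopping when either finishes, also retains their worst-case stage count.

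Clipping the quantizers to $q$ consecutive integers preserves Eq. (4). Starting the recursion from $u^{(1)}\le q\mathbf 1$ then gives Theorem 3 with $\log(2Nq\kappa)$ in place of $\log(2N\kappa)$.

### 4.6 Comparison of Costs

**Table 1.** Cost of computing $z^\star$ for an $n\times n$ layer. Work includes setup. Entries marked † are expectations for a random order and an unbiased input. A stage of GPTQ-MF includes $\tilde O(\sqrt\kappa)$ sequential products.

| Hessian | Method | Work | Stages |
|---|---|---|---|
| $H\otimes G$ | YAQA | $O(n^4)$ | $2n-1$ |
| | GPTQ-2D, FastKron | $O(n^3)$ | $2n-1$ |
| | **GPTQ-Tile** | $O(n^3)$ | $\tilde O(\sqrt n)$ † |
| $\sum_{i=1}^KH_i\otimes G_i$ | Vectorized GPTQ | $O(Kn^4+n^{2\omega})$ | $n^2$ |
| | **GPTQ-MF** | $\tilde O(K\kappa^{7/6}n^{\omega+4/3})$ † | $\tilde O(\kappa n)$ † |

## 5 Conclusion

In a random order with unbiased rounding, GPTQ's exact output for a well-conditioned Hessian costs $N^{2/3}$ Hessian-vector products, up to logarithmic factors. Subquartic work and a near-linear number of stages therefore extend well beyond a single Kronecker product. For a single Kronecker product, the number of stages drops from $2n-1$ to $\tilde O(\sqrt n)$ at the same cubic work.

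These gains rely on the random order and on randomness in the weights or the quantizer. We claim no speedup when both are adversarial, and we have not benchmarked the algorithms. The best dependence on $\kappa$ in Theorem 1 and the optimality of the square root in Theorem 3 remain open.

## Appendix A: Proof of Theorem 2

We show that after too few products, many nearly undetectable changes of the Hessian would alter the correct output.

**Random instance.** Let $N$ be large, and set $\ell=\lceil500N^{1/3}\rceil$ and $M=\lfloor N/(3\ell)\rfloor$. Call a symmetric matrix *admissible* if it is within $1/21$ of $I$ in spectral norm. Suppose that the algorithm uses at most $M/32$ expected products on every admissible matrix. Abort it when it asks for more than $M/16$. On an admissible matrix, this happens with probability at most $1/2$.

Draw
$$\mathcal H=I+\frac{\Xi}{100\sqrt N},$$
where $\Xi$ is a symmetric Gaussian (GOE) matrix with density proportional to $\exp(-\|\Xi\|_{\mathrm F}^2/4)$. This law is unchanged by relabeling. By the standard norm bound, $\|\Xi\|\le3\sqrt N$ with probability $1-o(1)$.

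The *transcript* consists of $x$, the order, the algorithm's coins, and its queries and answers. It determines the output $\hat z$. Let $V$ be the span of the queries, and let $P$ project orthogonally onto $V^\perp$.

Given the transcript, $\Xi-P\Xi P$ is known and $P\Xi P$ is a GOE matrix on $V^\perp$ (Simchowitz et al., 2018). This follows by induction on the queries. The GOE law is orthogonally invariant, and its first row is independent of the remaining block.

Call an admissible matrix *consistent* if it gives the answers in the transcript. Let $\mathcal B$ be the set of consistent matrices for which Eq. (1) does not return $\hat z$. After an abort, let $\mathcal B$ be empty. By assumption, $\Pr[\mathcal H\in\mathcal B]\le1/N$.

Let $B=PBP$ be symmetric and determined by the transcript, with $\|B\|_{\mathrm F}\le2$. Given the transcript, the likelihood ratio of $\Xi+B$ to $\Xi$ has second moment $\exp(\|B\|_{\mathrm F}^2/2)<9$. The Cauchy–Schwarz inequality gives
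$$\Pr\Big[\mathcal H+\frac{B}{100\sqrt N}\in\mathcal B\Big]\le\frac3{\sqrt N}.\tag{11}$$

**Moving one forecast.** Fix $k$. For a consistent $\mathcal H'$, let $\Sigma'$ be its matrix $\Sigma_{k-1}$, let $a'$ be column $k$ of $\Sigma'$, and let $v'$ be its vector $v_{k-1}(\hat z)$. Two consistent matrices differ by $\Delta=\mathcal H''-\mathcal H'=P\Delta P$, and
$$a''-a'=-\Sigma''\Delta a',\qquad v''-v'=-\Sigma''\Delta v'.\tag{12}$$
The first equation is the resolvent identity. For the second, $v'$ agrees with $\hat z-x$ before position $k$, so $v''=(I-\Sigma''\mathcal H'')v'$. Moreover, $\mathcal H'v'$ vanishes from position $k$ on, so $\Sigma''\mathcal H'v'=0$.

Let $\mathcal H^0$ be the consistent matrix nearest to $I$ in Frobenius norm, with vectors $a^0$ and $v^0$. Since $\|\Sigma''\|\,\|\Delta\|\le\frac{21}{20}\cdot\frac2{21}=0.1$, Eq. (12) shows that every consistent matrix satisfies
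$$\|Pa'-Pa^0\|\le0.1\|Pa^0\|,\qquad\|Pv'-Pv^0\|\le0.1\|Pv^0\|.\tag{13}$$
Let $\hat a$ and $\hat v$ be the unit vectors along $Pa^0$ and $Pv^0$, and put
$$B_k=\hat a\hat v^\top+\hat v\hat a^\top.$$
If any of these objects is undefined, put $B_k=0$. Then $B_k$ is determined by the transcript and $\|B_k\|_{\mathrm F}\le2$. By Eq. (11), the expected number of the $2N$ matrices $\mathcal H\pm B_k/(100\sqrt N)$ that lie in $\mathcal B$ is at most $6\sqrt N$.

Now suppose that $\|\Xi\|\le3\sqrt N$, there is no abort, and $\hat z=z^\star$. This has probability at least $1/2-o(1)$. Then $\mathcal H$ and all $2N$ perturbed matrices are consistent. Let $a_k$ and $v^k$ be the two vectors of $\mathcal H$ itself, so that
$$a_k=\lambda_kF_{:,k},\qquad v^k=\sum_{j<k}F_{:,j}e_j.$$
Call $k$ *fragile* if
$$|e_k|\ge\tfrac12-\tfrac1\ell,\qquad\|Pa_k\|\ge\tfrac12,\qquad\|Pv^k\|\ge\sqrt\ell/16.$$

Let $k$ be fragile. By Eq. (13), $Pa^0$ and $Pv^0$ are nonzero. By Eq. (12), passing to $\mathcal H'=\mathcal H\pm B_k/(100\sqrt N)$ changes $y_{k|k-1}(\hat z)$ by $\mp a'^\top B_kv^k/(100\sqrt N)$. We have $\hat a^\top B_k\hat v\ge1$ and $\|B_k\|\le2$. So Eq. (13) gives, for either sign,
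$$a'^\top B_kv^k\ge\big(1-2(0.1+0.1+0.01)\big)\|Pa^0\|\|Pv^0\|\ge0.4\,\|Pa_k\|\|Pv^k\|\ge\frac{\sqrt\ell}{80}.$$
The forecast thus moves by at least $\sqrt{\ell/N}/8000>1/\ell$, in a direction set by the sign. For one sign, it ends more than $1/2$ away from $\hat z_k$. That perturbed matrix lies in $\mathcal B$.

**Counting fragile coordinates.** Given an admissible $\mathcal H$, and without conditioning on the algorithm's behavior, the errors $e_k$ are independent and uniform in $[-1/2,1/2]$. Form $M$ disjoint groups, each of three consecutive runs of length $\ell$. Call a group *good* if two conditions hold:

- Its first and third runs each contain an index with $|e_j|\ge1/2-1/\ell$.
- Its middle run has $\sum_je_j^2\ge\ell/16$.

The first condition has probability at least $(1-\exp(-2))^2>0.7$. The second has probability $1-o(1)$, since the sum has mean $\ell/12$. The groups are independent, so at least $M/2$ are good with probability $1-o(1)$. In each good group, pick such indices $k<k'$ from the outer runs.

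For any orthogonal family of nonzero vectors, the squared cosines of their angles with $F^{-1}V$ sum to at most $\dim V$. So all but at most $2\dim V$ members $u$ of the family satisfy
$$\|PFu\|\ge\frac{\operatorname{dist}(u,F^{-1}V)}{\sqrt{1.1}}\ge\frac{\|u\|}{\sqrt{2.2}}\ge0.6\,\|u\|.$$
We apply this to two families. The first is the standard basis. The second contains, for each good group, the restriction of $e$ to $\{k,\dots,k'-1\}$, which has norm at least $\sqrt\ell/4$.

Discard the at most $4\dim V\le M/4$ good groups that involve an exception. Since all $\lambda_j\ge21/22$, each remaining group has
$$\|Pa_k\|\ge\tfrac12,\qquad\|Pa_{k'}\|\ge\tfrac12,\qquad\|Pv^{k'}-Pv^k\|\ge\sqrt\ell/8.$$
Hence $k$ or $k'$ is fragile.

With probability at least $1/2-o(1)$, at least $M/4$ of the perturbed matrices therefore lie in $\mathcal B$. Their expected number is $\Omega(N^{2/3})$, which contradicts the upper bound $6\sqrt N$ for large $N$. So some admissible matrix requires more than $M/32=\Omega(N^{2/3})$ expected products. $\blacksquare$
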